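# When Is the Sperner Search for a Fair Division Fast?

Claude

*Autonomous unpublished manuscript*

## Abstract

Vakarova [2026] uses Sperner's lemma to find approximately envy-free and efficient allocations in convex, permutation-invariant feasible sets. For a fixed number of agents, her algorithm is polynomial in $1/\varepsilon$. This paper asks when $1/\varepsilon$ can be replaced by $\log(1/\varepsilon)$. First, suppose that feasibility restricts only individual bundles and their sum, that utilities are concave, and that a regularity condition with parameter $\kappa$ holds. The condition holds in exchange economies where the marginal utilities of each good are within a factor less than $\kappa$ of one another. For any fixed number of agents, a Pareto efficient and $\varepsilon$-envy-free allocation can then be found by solving $\mathrm{poly}(\kappa,\log(1/\varepsilon))$ concave programs. With at most four agents, $\kappa$ can be replaced by $\log\kappa$. Second, for piecewise-linear data the method is exact. In particular, up to four agents with strictly increasing, non-separable, piecewise-linear concave utilities can divide any number of goods in an envy-free and Pareto efficient way in polynomial time. Third, permutation invariance alone is not enough. On general permutation-invariant polytopes, the problem is PPAD-hard with three agents, linear utilities and $\kappa=4$.

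## 1. Introduction

An allocation is envy-free if no agent prefers another agent's bundle to her own. Vakarova [2026] shows that envy-freeness is compatible with weak Pareto efficiency whenever utilities are continuous and concave and the feasible set is compact, convex and invariant to permutations of agents. Her proof applies Sperner's lemma to the simplex of Pareto weights. Her algorithm labels every vertex of a fine triangulation, so each additional digit of precision multiplies its running time.

It is natural to try to search coarsely first and then refine. However, as she observes, the completely labeled simplices of successive subdivisions need not be nested. Is the exhaustive search unavoidable?

The answer depends on a distinction that the existence theorem does not need. Permutation invariance allows agents to exchange bundles within one allocation. In an exchange economy, one can also average bundles taken from *different* allocations. I show that this second operation changes the complexity of the problem.

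The paper makes two contributions.

First, I give a fast Sperner search for feasible sets that restrict only individual bundles and their sum. It requires a fixed number of agents and a regularity condition, with parameter $\kappa$, that bounds the relevant ratios of Pareto weights. Its cost is polynomial in $\kappa$ and $\log(1/\varepsilon)$. With at most four agents, it is polynomial in $\log\kappa$ and $\log(1/\varepsilon)$. The output is Pareto efficient, and for piecewise-linear data it can be rounded to an exactly envy-free one. Utilities need not be separable, homogeneous or smooth, and the number of goods is unrestricted.

Second, I show that no such algorithm exists for general permutation-invariant sets unless PPAD is solvable in polynomial time. The obstruction appears with three agents and linear utilities, under the same regularity condition.

Part I develops the algorithm, and Part II proves the hardness result. Appendix A contains a polyhedral construction used in Part II.

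## 2. Literature Review

### 2.1 Divisibles

The usual route to a fair and efficient allocation is competitive equilibrium with equal incomes [Varian, 1974]. For goods with homogeneous utilities, this is a convex program [Eisenberg, 1961]. Devanur and Kannan [2008] compute exact equilibria for piecewise-linear concave utilities when the number of goods is fixed, or when the number of agents is fixed and utilities are separable. They leave open the case of a fixed number of agents with non-separable utilities. Alaei et al. [2017] settle it for matching markets, and Garg et al. [2022] give an approximation scheme that is polynomial in $1/\varepsilon$.

To my knowledge, $\mathrm{poly}(1/\varepsilon)$ was also the best known bound for envy-free and efficient allocations with three or more agents and general piecewise-linear concave utilities. The algorithm below does not compute an equilibrium, and I make no claim about the complexity of doing so. A recent strongly polynomial algorithm for envy-free and efficient division of chores, reported in arXiv:2612.40895, concerns additive costs.

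### 2.2 Indivisibles

Cole and Tao [2021] prove existence for lotteries over a finite permutation-invariant set. Caragiannis et al. [2024] compute such lotteries in polynomial time when the number of agents is fixed and the admissible partitions are listed. The hardness result of Tröbst and Vazirani [2025] uses an unbounded number of agents. Part II shows that three agents suffice for hardness once the list is replaced by linear constraints.

### 2.3 Algorithms and techniques

The choice between $1/\varepsilon$ and $\log(1/\varepsilon)$ has been studied for connected cake cutting without efficiency. Polylogarithmic query bounds hold for up to five monotone agents [Hollender and Rubinstein, 2023, Filos-Ratsikas et al., 2026, Mackenzie and Suzuki, 2026], and the last paper shows that they fail from seven agents on.

Several ingredients below are classical. Averaging across copies of an economy is the idea of Debreu and Scarf [1963], which Varian [1974] connected to fairness. The topological step is the method of acyclic carriers [Munkres, 1984]. Appendix A adapts the reflection relations of Kaibel and Pashkovich [2011] and the Gray-code description of a parabola in Beach et al. [2022].

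# Part I. Computation in Economies

## 3. Main theorems

**Feasible allocations.** There are $n\ge2$ agents. Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $\Omega$ be a closed convex subset of the same space. The feasible set is

$$A=\Big\{a\in X^n:\ \sum_i a_i\in\Omega\Big\},$$

and is assumed nonempty. It is compact, convex and permutation invariant.

**Preferences.** Agent $i$ has a continuous concave utility $U_i:X\to[0,1]$. Write $U(a)=(U_i(a_i))_i$. I call $(X,\Omega,U)$ an **economy**.

**Definitions.** An allocation is **$\varepsilon$-envy-free** if $U_i(a_k)\le U_i(a_i)+\varepsilon$ for all $i,k$. It is **Pareto efficient** if no feasible allocation makes one agent better off and none worse off. It is **weakly Pareto efficient** if no feasible allocation makes every agent better off. It is **$\varepsilon$-approximately efficient** if no feasible allocation gives every agent more than $\varepsilon$ in addition.

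For an integer $\kappa\ge2$, the problem is **$\kappa$-regular** if the following holds. Whenever $a$ maximizes $\lambda\cdot U$ over $A$ for strictly positive weights with $\lambda_i\ge\kappa\lambda_k$,

$$U_k(a_i)\ge U_k(a_k).$$

In words, an agent with a much lower weight weakly prefers the bundle of the agent with the higher weight.

A **concave program** is the maximization of a concave function built from the $U_i$, over $A$ and at most $n+1$ further real variables, subject to convex constraints. Each program is solved exactly.

**Theorem 3.1.** *Fix $n$. Given a $\kappa$-regular economy and $0<\varepsilon<1/2$, Algorithm 1 returns an allocation that is Pareto efficient and $2\varepsilon$-envy-free. It solves $(\kappa\log(1/\varepsilon))^{O(1)}$ concave programs. If $n\le4$, it solves $(\log(\kappa/\varepsilon))^{O(1)}$ concave programs.*

Call an economy **polyhedral** if $X$ and $\Omega$ are given by rational linear inequalities and each $U_i$ is the minimum of a list of rational affine functions. Let $s$ denote its input size.

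**Theorem 3.2.** *Fix $n$. In a $\kappa$-regular polyhedral economy, an exactly envy-free and Pareto efficient allocation can be computed in time polynomial in $s$ and $\kappa$. If $n\le4$, the time is polynomial in $s$ and $\log\kappa$.*

*Remark 3.3.* Constants in $O(\cdot)$ depend only on $n$. The exponents grow rapidly with $n$, and I have not tried to optimize them. The number of programs does not depend on the dimension of $X$.

## 4. Discussion of the assumptions

**Goods and bads.** Let $X=\{x\in\mathbb R^m:0\le x\le\omega\}$ and $\Omega\subseteq X$. The choice $\Omega=\{\omega\}$ is the classical exchange economy, and other choices describe production. Suppose that each commodity $g$ is a good for everyone or a bad for everyone. Suppose also that its marginal utilities, across agents and bundles, have absolute values in $[\alpha_g,\beta_g]$, where $0<\beta_g<\kappa\alpha_g$.

Such an economy is $\kappa$-regular. If $\lambda_i\ge\kappa\lambda_k$, moving a good from $k$ to $i$ raises welfare, and so does moving a bad from $i$ to $k$. At a maximizer, $k$ therefore holds no goods and $i$ holds no bads. Hence $U_k(a_k)\le U_k(0)\le U_k(a_i)$.

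**Corollary 4.1.** *Consider at most four agents who divide an endowment $\omega$ of any number of goods.*

1. *If each utility is a minimum of rational affine functions with positive slopes, an envy-free and Pareto efficient allocation can be computed in polynomial time.*
2. *If each $U_i:X\to[0,1]$ is concave, nondecreasing and $L$-Lipschitz in the $\ell_1$ norm, an $\varepsilon$-envy-free and $\varepsilon$-approximately efficient allocation can be found with $(\log((2+L\|\omega\|_1)/\varepsilon))^{O(1)}$ concave programs.*

*Proof.* In the first case, a common affine rescaling puts utilities in $[0,1]$, and $\log\kappa$ is polynomial in $s$. Apply Theorem 3.2. In the second case, apply Theorem 3.1 with precision $\varepsilon/8$ to the utilities $\frac12\big(U_i(x)+\frac{\varepsilon}{2}\|x\|_1/\|\omega\|_1\big)$. They are regular with $\kappa=O(1+L\|\omega\|_1/\varepsilon)$. □

**Scope.** Goods may be dated, with $\Omega$ describing feasible aggregate extraction paths. If agents share a discount factor and their undiscounted marginal utilities lie in a fixed positive range, $\kappa$ does not grow with the horizon. Binding individual constraints, such as unit demand, fit the definition of an economy but can violate regularity.

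## 5. Outline of the Argument

I search over utility vectors on the Pareto frontier, which has dimension $d=n-1$. For a region of the frontier, concave programming identifies every pair $(i,k)$ such that $i$ might envy $k$ somewhere in the region. These pairs form a directed graph.

The key observation is that cycles in this graph restrict utilities. Suppose that two agents lie on a common cycle in each of two regions with similar Pareto weights. Then their weighted utilities change by almost the same amount between the regions. Thus merging two strongly connected components removes one degree of freedom. On a suitable $j$-dimensional slice, only a few cells at each scale can have $n-j$ or fewer components. Subdividing only those cells is cheap.

The other cells are topologically harmless: a labeling of the boundary of such a cell extends to its interior. I therefore subdivide the whole domain, then the slices created by that subdivision, and so on down to edges, where bisection applies. If no solution appears, the boundary labeling extends over the whole domain. The degree argument behind Sperner's lemma rules this out.

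## 6. Ingredients of the Proof

Throughout Part I, $\|\cdot\|$ is the maximum norm.

### 6.1 Leaky transfers

To avoid the boundary of the frontier, I temporarily allow transfers that lose value in transit. Let $\Lambda_0=[1,\kappa]^n$, and define

$$W(\lambda)=\max_{a\in A}\lambda\cdot U(a),\qquad \ell_\lambda(q)=W(\lambda)-\lambda\cdot q.$$

For a box $\Lambda=\prod_k[\alpha_k,\beta_k]\subseteq\Lambda_0$, let

$$M_\Lambda=\Big\{m\in\mathbb R^n:\sum_k\max(\alpha_km_k,\beta_km_k)\le0\Big\},\qquad D_\Lambda=U(A)+M_\Lambda.$$

The set $M_\Lambda$ is the polar cone of $\Lambda$ and contains the negative orthant. Since utilities are concave and $U(A)$ is compact, $D_\Lambda$ is closed and convex. Its support function is $W$ on the cone generated by $\Lambda$ and is infinite elsewhere. Hence

$$D_\Lambda=\{q:\ell_\lambda(q)\ge0\text{ for all }\lambda\in\Lambda\}.$$

Each $v\in\partial D_\Lambda$ is therefore **supported** by some $\lambda\in\Lambda$, meaning that $\ell_\lambda(v)=0$.

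If $\lambda\cdot\eta>0$ for all $\lambda\in\Lambda$, the line $q+\mathbb R\eta$ meets $\partial D_\Lambda$ exactly once, at

$$q+\Big(\min_{\lambda\in\Lambda}\frac{\ell_\lambda(q)}{\lambda\cdot\eta}\Big)\eta. \tag{1}$$

This point is continuous in $q$ and is found by one concave program.

Write $M=M_{\Lambda_0}$, and call $F=\partial D_{\Lambda_0}$ the **frontier**. An **extended allocation** is a pair $y=(a,m)\in A\times M$. Agent $i$ values the bundle $y_k=(a_k,m_k)$ at $V_i(y_k)=U_i(a_k)+m_k$.

### 6.2 The graph of possible envy

**Definition 6.1.** For $q\in\mathbb R^n$, the directed graph $G(q)$ on the agents has an arc $(i,k)$, $i\ne k$, if some extended allocation $y$ satisfies

$$V_l(y_l)\ge q_l\ \text{ for all }l,\qquad V_i(y_k)\ge q_i+\varepsilon.$$

The **rank** of a graph on the agents is $n$ minus its number of strongly connected components.

Each arc is decided by one concave program. If $q\le q'$, then $G(q)\supseteq G(q')$. Adding arcs cannot lower the rank.

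**Lemma 6.2 (Stopping).** *Let $v=U(a)+m\in F$, with $(a,m)\in A\times M$. If $G(v)$ has no arcs, then $a$ is Pareto efficient and $2\varepsilon$-envy-free.*

*Proof.* Let $\lambda\in\Lambda_0$ support $v$. Since $\lambda\cdot U(a)\le W(\lambda)$ and $\lambda\cdot m\le0$, both hold with equality. So $a$ maximizes $\lambda\cdot U$ and is Pareto efficient.

We have $\lambda_lm_l\le\max(m_l,\kappa m_l)$ for every $l$. The left sides sum to zero and the right sides to at most zero, so equality holds throughout. If $m\neq0$, let $m_i>0$ be its largest entry and $m_k<0$ its smallest. Then $\lambda_i=\kappa$ and $\lambda_k=1$. Since $(k,i)$ is not an arc,

$$U_k(a_i)+m_i<U_k(a_k)+m_k+\varepsilon.$$

Regularity gives $m_i-m_k<\varepsilon$. Thus any two transfers differ by less than $\varepsilon$. Envy at $(a,m)$ is below $\varepsilon$, so envy at $a$ is below $2\varepsilon$. □

This is the only use of regularity.

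### 6.3 The Replication Lemma

The next lemma is the only use of the additive form of $A$.

**Lemma 6.3 (Replication).** *Suppose that $G(q)$ contains a walk with $r$ arcs from $i$ to $k$, and that $G(q')$ contains a walk with $r'$ arcs from $k$ to $i$, where $r+r'\ge1$. Then for every $\lambda\in\Lambda_0$,*

$$\lambda_i(q_i-q'_i)-\lambda_k(q_k-q'_k)+(r+r')\varepsilon\le r\,\ell_\lambda(q)+r'\,\ell_\lambda(q').$$

*In particular, if $G(q)$ has a cycle, then $\ell_\lambda(q)\ge\varepsilon$ for every $\lambda\in\Lambda_0$.*

*Proof.* For each arc of the two walks, take an extended allocation that witnesses it. In that allocation, hand the bundle of the head of the arc to its tail. The tail now holds two bundles and the head holds none.

Together, the walks form a closed walk. Each agent is a head as often as she is a tail, so she holds $r+r'$ bundles in total. Give her their average, and call the result $\bar y$. It is an extended allocation, because $X$ and $\Omega$ are convex and so is the function $m\mapsto\max(m,\kappa m)$. Hence $\sum_l\lambda_lV_l(\bar y_l)\le W(\lambda)$.

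By concavity, $(r+r')\sum_l\lambda_lV_l(\bar y_l)$ is at least the total weighted value of the bundles before averaging. An arc $(b,c)$ of the first walk contributes at least

$$\lambda\cdot q+\lambda_b(q_b+\varepsilon)-\lambda_cq_c$$

to this total. The same holds for the second walk, with $q'$ in place of $q$. The terms telescope along each walk, and $\lambda_b\ge1$, which gives the inequality. For the last claim, take $q'=q$. □

Thus $G(v)$ is acyclic at every $v\in F$.

Call a box $\Lambda\subseteq\Lambda_0$ a **$\delta$-class** if $\beta_k\le(1+\delta)\alpha_k$ for all $k$. For $\delta\le1$, the box $\Lambda_0$ is covered by $O((\delta^{-1}\log\kappa)^n)$ such classes.

**Lemma 6.4 (Rigidity).** *Let $\Lambda$ be a $\delta$-class, and let $v,v'\in\partial D_\Lambda$ be supported by $\lambda,\lambda'\in\Lambda$, respectively. Let $q\le v$ and $q'\le v'$ satisfy $\lambda\cdot(v-q)\le\rho$ and $\lambda\cdot(v'-q')\le\rho$. Put*

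$$w_l=\lambda_l(v_l-v'_l),\qquad \gamma=2n\rho+n^2\delta\|w\|.$$

*Then $|\sum_lw_l|\le\gamma$. Moreover, $|w_i-w_k|\le\gamma$ whenever $i$ and $k$ share a strongly connected component in both $G(q)$ and $G(q')$.*

*Proof.* Since $\lambda'\cdot(v-v')\le0$,

$$0\le\ell_\lambda(v')=\sum_lw_l\le(\lambda-\lambda')\cdot(v-v')\le n\delta\|w\|.$$

This proves the first claim. It also gives $\ell_\lambda(q')\le\rho+n\delta\|w\|$, while $\ell_\lambda(q)\le\rho$. Apply Lemma 6.3 to paths with at most $n-1$ arcs:

$$\lambda_i(q_i-q'_i)-\lambda_k(q_k-q'_k)\le(n-1)(2\rho+n\delta\|w\|).$$

Replacing $q,q'$ by $v,v'$ raises the left side by at most $2\rho$. Hence $w_i-w_k\le\gamma$. Exchanging $i$ and $k$ completes the proof. □

### 6.4 Coordinates on the frontier

I parametrize $F$ by a linear map $\xi=(\xi_1,\dots,\xi_d)$ and associate with it a constant $K=\kappa^{O(1)}$.

- For $n\le4$, let $\xi_p(v)=v_p$ and $K=n\kappa$.
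- For $n\ge5$, let $T=2\,n!\,(n\kappa)^n$, and set

$$\xi_p(v)=\sum_{k=1}^nT^{pk}v_k,\qquad K=5\kappa^n\,n!\,(nT^{n^2})^n.$$

The second choice makes every coordinate slice transversal to the directions left free by Lemma 6.4. Below, $w/\lambda$ denotes coordinatewise division.

**Lemma 6.5 (Transversality).** *Let $n\ge5$ and $\lambda\in\Lambda_0$. Partition the agents into $b$ blocks, and let $R\subseteq\{1,\dots,d\}$ have at least $b-1$ elements. Suppose that $|\sum_lw_l|\le\gamma$, that $|w_i-w_k|\le\gamma$ within each block, and that $|\xi_p(w/\lambda)|\le\gamma$ for $p\in R$. Then $\|w\|\le K\gamma$.*

*Proof.* Assume $|R|=b-1$. Choose $\bar w$ constant on blocks with $\|w-\bar w\|\le\gamma$. The $b$ numbers $\sum_l\bar w_l$ and $\xi_p(\bar w/\lambda)$, $p\in R$, have absolute value at most $2nT^{n^2}\gamma$.

These numbers are obtained from the block values of $\bar w$ by a square matrix with rows $p\in\{0\}\cup R$. The entry in row $p$ and block $B$ lies between $T^{p\max B}/\kappa$ and $nT^{p\max B}$.

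The row indices are distinct integers, and so are the block maxima. By the rearrangement inequality, a unique matching of rows to blocks maximizes $\sum p\max B$. Call the maximum $S$. The corresponding term of the determinant has absolute value at least $T^S\kappa^{-n}$. The other terms total at most $n!\,n^nT^{S-1}=T^S\kappa^{-n}/2$. So the determinant has absolute value at least $\kappa^{-n}/2$, and Cramer's rule gives $\|\bar w\|\le4\kappa^nn!(nT^{n^2})^n\gamma$. □

**Lemma 6.6.** *The map $\xi$ is a homeomorphism from $F$ onto $\mathbb R^d$. Its inverse $t\mapsto v(t)$ is computed by one concave program. Both $\xi$ and $v$ are $K$-Lipschitz.*

*Proof.* The bound on $\xi$ is immediate. Next, if $\lambda\in\Lambda_0$ and $\lambda\cdot z=0$, then $\|z\|\le K\|\xi(z)\|$. This is clear for $n\le4$. For $n\ge5$, it is Lemma 6.5 with singleton blocks and $w_l=\lambda_lz_l$.

It follows that the kernel of $\xi$ is a line $\mathbb R\eta$ with $\lambda\cdot\eta\ne0$ on $\Lambda_0$. Choose the sign so that $\lambda\cdot\eta>0$, and apply (1).

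Finally, let $v,v'\in F$. The product $\lambda\cdot(v-v')$ is nonnegative when $\lambda$ supports $v$ and nonpositive when $\lambda$ supports $v'$. So it vanishes for some $\lambda\in\Lambda_0$, which gives the Lipschitz bound. □

The search domain is $Q=[-4K,4K]^d$. If $v\in F$, then $\min_lv_l\le1$ and $\max_lv_l\ge0$. Consequently,

$$\max_lv_l-\min_lv_l\le2\quad\Longrightarrow\quad\|v\|\le3\quad\Longrightarrow\quad\xi(v)\in\operatorname{int}Q. \tag{2}$$

### 6.5 Selective subdivision

A **cut** is a hyperplane $t_p=\text{const}$. A **$j$-slice** is the subset of $Q$ obtained by fixing $d-j$ coordinates. For a box $\tau\subseteq Q$, define

$$G(\tau)=\bigcup_{t\in\tau}G(v(t)).$$

Below, $P$ denotes a bound of the form $(\kappa\log(1/\varepsilon))^{O(1)}$ if $n\ge5$, and $(\log(\kappa/\varepsilon))^{O(1)}$ if $n\le4$.

**Lemma 6.7 (Subdivision).** *Let $\sigma$ be a $j$-slice, with $2\le j\le d$. Using $P$ concave programs, one can find at most $P$ cuts with the following property. Every $j$-dimensional box $\tau\subseteq\sigma$ that is not crossed by a cut has $\operatorname{rank}G(\tau)<j$.*

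*Proof for $n\ge5$.* Subdivide $\sigma$ dyadically. To a cube with center $t$ and side $2h$, assign the vector $q=v(t)-Kh\mathbf1$. Split the cube into $2^j$ equal cubes if $\operatorname{rank}G(q)\ge j$, and otherwise make it a leaf. Output the cuts that bound the leaves.

A box $\tau$ as in the statement lies in a leaf. On that leaf, $v(\cdot)\ge q$ by Lemma 6.6. So $G(\tau)\subseteq G(q)$, which has rank less than $j$.

It remains to bound the size of the tree. Put $\rho=n\kappa Kh$. If a cube is split, then $G(q)$ has a cycle, and Lemma 6.3 gives $\varepsilon\le\rho$. The depth is therefore $O(\log(\kappa/\varepsilon))$.

Let $\delta=1/(2n^2K)$. Group the split cubes of one level by the components of $G(q)$ and by a $\delta$-class containing a weight that supports $v(t)$. There are $\kappa^{O(1)}$ groups.

Take two cubes in one group, with centers $t,t'$, and apply Lemma 6.4 to $v(t)$ and $v(t')$. Their graphs have $b\le n-j$ components. The centers agree in $d-j\ge b-1$ coordinates, and $\xi_p(w/\lambda)=0$ in each of these. Lemma 6.5 gives

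$$\|w\|\le K\gamma=2nK\rho+\tfrac12\|w\|.$$

Hence $\|t-t'\|\le K\|w\|\le4n^2\kappa K^3h$. Centers lie on a lattice with spacing $2h$, so each group contains $\kappa^{O(1)}$ cubes. □

*Proof for $n\le4$.* Let $\delta=1/160$, and cover $\Lambda_0$ by $O((\log\kappa)^n)$ $\delta$-classes with rational endpoints of $O(\log\kappa)$ bits. I build one tree for each class $\Lambda=\prod_k[\alpha_k,\beta_k]$.

By (1), $\partial D_\Lambda$ is the graph of a nonincreasing function $g_\Lambda:\mathbb R^d\to\mathbb R$. Write $g=g_{\Lambda_0}$, so that $v(t)=(t,g(t))$. If a weight in $\Lambda$ supports $v(t)$, then $g_\Lambda(t)=g(t)$.

The boxes of the tree lie in the affine hull of $\sigma$ and have side $h/\alpha_p$ in each free coordinate $p$. The root has $h=8K\kappa$ and covers $\sigma$. To a box with lower corner $t^-$ and upper corner $t^+$, assign

$$q=(t^-,g_\Lambda(t^+)),\qquad v=(t^+,g_\Lambda(t^+)).$$

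Split the box in half in every free coordinate if $\operatorname{rank}G(q)\ge j$. Output the cuts that bound the leaves of all the trees.

Let $\tau$ be as in the statement, with corners $s^-\le s^+$. Choose a class $\Lambda$ containing a weight that supports $v(s^+)$. In its tree, $\tau$ lies in a leaf with corners $t^-\le t^+$. For every $t\in\tau$,

$$v(t)\ge(s^-,g(s^+))=(s^-,g_\Lambda(s^+))\ge(t^-,g_\Lambda(t^+)).$$

So $\operatorname{rank}G(\tau)<j$.

To bound the size of a tree, note that $\lambda\cdot(v-q)\le4h$ for all $\lambda\in\Lambda$. A split requires $\varepsilon\le4h$ by Lemma 6.3, so the depth is $O(\log(\kappa/\varepsilon))$.

Take two split boxes at one level whose graphs have the same components, and apply Lemma 6.4 with $\rho=4h$. There are at most $n-j\le2$ components.

- If there is one component, then $\|w\|\le2\gamma$.
- If there are two, then $n=4$ and $j=2$. One coordinate $p$ is fixed, so $w_p=0$. The entries of $w$ in the component of $p$ are at most $\gamma$ in absolute value. The sum over the other component is then at most $4\gamma$ in absolute value, so $\|w\|\le5\gamma$.

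Since $\gamma\le32h+\|w\|/10$, in both cases $\|w\|\le320h$. The two upper corners thus differ by at most 320 side lengths in each coordinate. Each level contains $O(1)$ split boxes. □

## 7. The Algorithm

### 7.1 Description

A **grid** is a finite set of cuts that meet $Q$, including the $2d$ cuts that bound it. A slice **of the grid** is a slice whose fixed coordinates are given by cuts of the grid.

**Algorithm 1: Envy-free and efficient allocation**

*Input:* a $\kappa$-regular economy and a precision $\varepsilon$.

*Subdivision*

1. Let $\Gamma_{d+1}$ consist of the cuts that bound $Q$.
2. For $j=d,d-1,\dots,2$, apply Lemma 6.7 to every $j$-slice of $\Gamma_{j+1}$. Add the resulting cuts that meet $Q$ to $\Gamma_{j+1}$, and call the new grid $\Gamma_j$.

*Search*

3. Compute $G(v(t))$ at every vertex $t$ of $\Gamma_2$.
4. Bisect every edge of $\Gamma_2$ whose endpoints have graphs $\{(i,k)\}$ and $\{(k,i)\}$ for some $i,k$. If the midpoint has one of these two graphs, continue on the half whose endpoints differ. Otherwise, leave the edge.

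*Allocation recovery*

5. As soon as a point $t$ with empty $G(v(t))$ is found, compute $(a,m)\in A\times M$ with $U(a)+m\ge v(t)$, and return $a$.

In Step 5 equality holds automatically, because $v(t)$ is supported by strictly positive weights.

Each bisection ends after $O(\log(\kappa/\varepsilon))$ steps. To see this, let $v,v'\in F$ have graphs $\{(i,k)\}$ and $\{(k,i)\}$. Lemma 6.3, applied with a weight supporting $v$, gives $2\varepsilon\le(n+2)\kappa\|v-v'\|$. By Lemma 6.6, the endpoints of the current interval cannot be closer than $2\varepsilon/((n+2)\kappa K)$.

### 7.2 The search succeeds

Let $H=\{z\in\mathbb R^n:\sum_lz_l=0\}$, a space of dimension $d$. For a graph $G$, define

$$C(G)=\operatorname{cone}\{e_i-e_k:(i,k)\in G\}\setminus\{0\}\subseteq H.$$

Homology below is reduced singular homology with coefficients in $\mathbb Z/2$.

**Lemma 7.1.** *If $G$ has at least one arc, then $C(G)$ is either contractible or homotopy equivalent to a sphere of dimension $\operatorname{rank}G-1$. It is disconnected only if $G=\{(i,k),(k,i)\}$ for some $i,k$.*

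*Proof.* Suppose that the cone is not a linear subspace. Then it contains a vector $z$ whose negative it does not contain, and $C(G)$ is star-shaped about $z$.

Suppose that the cone is a subspace. Then every arc carries positive flow in some circulation, and hence lies on a cycle. The subspace consists of the vectors that sum to zero on each strongly connected component, so its dimension is $\operatorname{rank}G$. It is a line only in the stated case. □

**Proposition 7.2.** *Algorithm 1 finds a point $t$ at which $G(v(t))$ is empty.*

*Proof.* Suppose that it does not.

**Boundary labels.** For $t\in\partial Q$ and $v=v(t)$, define

$$f(t)=\sum_{i\ne k}\max(v_k-v_i-2,\,0)\,(e_i-e_k).$$

If $v_k-v_i>2$, an extended allocation attaining $v$ has $V_i(y_k)\ge v_k-1\ge v_i+\varepsilon$. So $(i,k)\in G(v)$. By (2), at least one term of the sum is nonzero. Therefore $f(t)\cdot v(t)<0$ and $f(t)\in C(G(v(t)))$.

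Let $\pi$ be the orthogonal projection onto $H$. Since $f(t)\cdot\pi v(t)<0$, the straight-line homotopy from $f$ to $-\pi v$ avoids zero on $\partial Q$. By (1) with $\eta=\mathbf1$, the map $t\mapsto\pi v(t)$ is a homeomorphism from $\mathbb R^d$ onto $H$. Its zero lies in the interior of $Q$ by (2). Hence

$$f_\#[\partial Q]\ \text{ is not a boundary in }H\setminus\{0\}. \tag{3}$$

**Cells.** The $0$-cells and $1$-cells are the vertices and edges of $\Gamma_2$. For $j\ge2$, the $j$-cells are the $j$-dimensional faces of the grid $\Gamma_j$ that lie in a $j$-slice of $\Gamma_{j+1}$.

The boundary of a $j$-cell is tiled by $(j-1)$-cells. Indeed, for $j\ge3$ its facets lie in $(j-1)$-slices of $\Gamma_j$, and $\Gamma_{j-1}$ refines $\Gamma_j$. For $j\le2$ the claim is immediate. By Lemma 6.7,

$$\operatorname{rank}G(\tau)<j\quad\text{for every $j$-cell $\tau$ with }j\ge2. \tag{4}$$

Fix a triangulation of $\Gamma_2$, and identify each $j$-cell with the sum of the $j$-simplices it contains. The cells then span a chain complex.

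**Extension.** I construct a chain map $\varphi$ from this complex to the singular chains of $H\setminus\{0\}$, with $\varphi(\tau)$ supported in $C(G(\tau))$. For cells in $\partial Q$, set $\varphi(\tau)=f_\#\tau$. The remaining cells are treated by induction on dimension.

For a vertex $t$, the graph $G(v(t))$ is nonempty by assumption. Let $\varphi(t)$ be any point of $C(G(v(t)))$.

For an edge $\tau$, the images of both endpoints lie in $C(G(\tau))$. If this set is connected, join them by a path in it. Otherwise $G(\tau)=\{(i,k),(k,i)\}$. Graphs on $F$ are acyclic, so each point of $\tau$ has one of these arcs or no arc. If the endpoints had different arcs, Step 4 could end only at an empty graph, contrary to assumption. So they have the same arc, and their images lie on one ray. Join them along it.

For a $j$-cell $\tau$ with $j\ge2$, the chain $\varphi(\partial\tau)$ is a $(j-1)$-cycle. It lies in $C(G(\tau))$, because $G(\tau')\subseteq G(\tau)$ whenever $\tau'\subseteq\tau$. By (4) and Lemma 7.1, this set has no homology in degree $j-1$. Let $\varphi(\tau)$ be a chain in it with boundary $\varphi(\partial\tau)$.

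The $d$-cells sum to $Q$. Thus $\partial\varphi(Q)=\varphi(\partial Q)=f_\#[\partial Q]$, which contradicts (3). □

### 7.3 Computational complexity

*Proof of Theorem 3.1.* Correctness follows from Proposition 7.2 and Lemma 6.2. If $\Gamma_{j+1}$ has $c$ cuts, it has at most $c^d$ slices of dimension $j$, so $\Gamma_j$ has at most $c+c^dP$ cuts. There are $d-1$ rounds. Hence $\Gamma_2$ has $P^{O(1)}$ vertices and edges, and each requires $O(\log(\kappa/\varepsilon))$ programs. □

*Proof of Theorem 3.2.* In a polyhedral economy, every program above is a linear program. Every queried point $t$ is obtained by repeatedly halving fixed rational intervals, so it has $O(\log(\kappa/\varepsilon))$ bits. Each program is therefore solved in time polynomial in $s$ and $\log(\kappa/\varepsilon)$.

It remains to remove the envy. Write $U_i=\min_rf_{ir}$, and consider the polytope

$$\Pi=\{(a',u):a'\in A,\ 0\le u_i\le f_{ir}(a'_i)\text{ for all }i,r\}.$$

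The output $a$ maximizes $\lambda\cdot U$ for strictly positive weights $\lambda$. Let $\Phi$ be the smallest face of $\Pi$ containing $(a,U(a))$. Every $(a',u)\in\Phi$ maximizes $\lambda\cdot u$ over $\Pi$. So $u=U(a')$, and $a'$ is Pareto efficient.

For each pair $i\ne k$, choose an index $r(i,k)$ with $f_{i,r(i,k)}(a_k)=U_i(a_k)$. Solve

$$\min\{\theta\ge0:\ (a',u)\in\Phi,\ \ f_{i,r(i,k)}(a'_k)-u_i\le\theta\ \text{ for all }i\ne k\}.$$

The value is at most $2\varepsilon$. The coefficients of this linear program come from the input, whatever $a$ is. Its value is therefore either zero or larger than $2^{-b(s)}$, for a fixed polynomial $b$. With $\varepsilon=2^{-b(s)-2}$, the value is zero. An optimal solution then satisfies $U_i(a'_k)\le f_{i,r(i,k)}(a'_k)\le U_i(a'_i)$ for all $i\ne k$. □

# Part II. Hardness under Permutation Invariance

## 8. Three agents

I now drop the additive form of $A$ and keep only permutation invariance.

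**Theorem 8.1.** *Let there be three agents, with bundles $x\in[0,1]^3$ and utilities $U_i(x)=x_i$. Let $A$ be a permutation-invariant polytope, given as a projection of an explicit system of linear inequalities. It is PPAD-hard to find an allocation that is weakly Pareto efficient and $\frac1{1000}$-envy-free. This remains true for $4$-regular instances. It also remains true if only $\varepsilon$-approximate efficiency is required, with $\varepsilon$ given in binary.*

These polytopes have polynomial-time strong separation oracles, so they meet the computational assumptions of Vakarova [2026]. Her dependence on $1/\varepsilon$ therefore cannot be made polylogarithmic unless PPAD is solvable in polynomial time.

### 8.1 The construction

I reduce from the following problem, which is PPAD-complete [Chen and Deng, 2009]. The input is an integer $S$ in binary and a circuit. The circuit colors each grid point $p\in\mathbb Z^3_+$ with $\sum_kp_k=S$ by an index $k$ such that $p_k>0$. The task is to find a unit triangle that carries all three colors.

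Let $\psi$ be the piecewise-linear interpolation of $x^2$ at the integers. Associate with each grid point the **exact point** $(p,\sum_kp_k^2,\chi)$, where $\chi\in\{0,1\}^3$ indicates its color.

**Lemma 8.2.** *One can construct in polynomial time an extended formulation of a polytope $B$ of points $(p,h,\chi)$ with the following properties.*

1. *$B$ contains every exact point.*
2. *On $B$, we have $p\ge0$, $\sum_kp_k=S$, $\chi\ge0$, $\sum_k\chi_k=1$, and $\sum_k\psi(p_k)\le h\le S^2$.*
3. *A point of $B$ with $h=\sum_k\psi(p_k)$ is a convex combination of exact points at the vertices of one unit triangle.*

The proof is in Appendix A.

For convenience, I multiply all utilities by $5/2$. Indices are taken modulo 3. For $(p,h,\chi)\in B$, define

$$u_i=1+\frac{p_i}{10S}-\frac{h}{1000S^2}\in[0.999,\,1.1],\qquad c_i=\frac{1-10\chi_i}{100}.$$

Define three bundles $x^1,x^2,x^3$ by

$$U_i(x^i)=u_i,\qquad U_i(x^{i+1})=u_i+c_i,\qquad U_i(x^{i+2})=0.$$

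At the **standard allocation** $(x^1,x^2,x^3)$, agent $i$ envies agent $i+1$ by $1/100$ if color $i$ is absent. The **dictatorship** of $i$ gives her the bundle $\frac52(1,1,1)$ and gives the others the zero bundle.

Let $A$ be the convex hull of the standard allocations, their permutations, and the three dictatorships. It is permutation invariant. It has an extended formulation of polynomial size, since the convex hull of a union of polytopes has one of size linear in their total size [Balas, 1998].

### 8.2 Proof of Theorem 8.1

Let $a$ be weakly Pareto efficient. It maximizes $\lambda\cdot U$ for some $\lambda\ge0$ with $\sum_i\lambda_i=1$. In any convex decomposition of $a$, every component with positive weight is also a maximizer.

**Permuted allocations are not used.** A standard allocation, or any permutation of one, has welfare at most $1.11$. If it is optimal, comparison with the dictatorships gives $\max_i\lambda_i\le0.444$, and so $\min_i\lambda_i\ge0.112$.

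For such weights, giving every $i$ the bundle $x^{i+1}$ changes welfare by

$$\lambda\cdot c\le(1-10\min_i\lambda_i)/100<0.$$

Any other nontrivial permutation gives some agent zero utility. This loses more than $0.11$, while the other agents gain at most $0.01$. Hence $a$ is a mixture of one standard allocation, with weight $\theta$, and the dictatorships, with weights $\theta_1,\theta_2,\theta_3$.

This also proves $4$-regularity. If $\lambda_i\ge4\lambda_k$, only dictatorships of agents other than $k$ are optimal. Agent $k$ then receives zero, and all utilities are nonnegative.

**The standard component lies over one triangle.** Suppose $\theta>0$. Welfare is strictly decreasing in $h$. For every $p$, the value $h=\sum_k\psi(p_k)$ is attained in $B$, by mixing the exact points of a unit triangle containing $p$. Lemma 8.2 therefore shows that the standard component is a mixture of optimal exact points on one unit triangle.

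**A dictatorship excludes a color.** Suppose $\theta_i>0$. Then $\frac52\lambda_i\ge0.999$, so $\lambda_i\ge0.3996$. An agent $k$ of least weight has $\lambda_k\le0.3002$, and hence $\theta_k=0$.

At an exact point with $p_k\ge1$, moving one unit from $p_k$ to $p_i$ changes welfare by at least

$$\frac{\lambda_i-\lambda_k}{10S}-\frac{2}{1000S}>0.$$

So every optimal exact point has $p_k=0$, and its color is not $k$.

**A missing color creates envy.** Suppose that a dictatorship is used, or that the triangle lacks a color. In both cases there is an agent $k$ with $\theta_k=0$ whose color is absent from the standard component, if there is one. Her envy toward $k+1$ and $k+2$ equals

$$\frac{\theta}{100}+\frac52\theta_{k+1}\qquad\text{and}\qquad\frac52\theta_{k+2}-\theta u_k.$$

If $\theta\ge1/2$ or $\theta_{k+1}\ge1/100$, the first quantity is at least $1/200$. Otherwise $\theta_{k+2}>0.49$, and the second exceeds $1/2$.

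Undoing the scaling, any weakly efficient allocation with envy below $1/500$ is a standard allocation over a triangle with three colors. The differences $u_i-u_k$ reveal $p$, and thus the triangle.

**Approximate efficiency.** Let $a$ be $\varepsilon$-approximately efficient and $\frac1{1000}$-envy-free. By linear programming duality, $W(\lambda)-\lambda\cdot U(a)\le\varepsilon$ for some $\lambda$ in the simplex. One can compute such a $\lambda$ at a vertex of the epigraph of $W$ over the simplex. Its size is then polynomial in the size $s$ of the description of $A$.

Every vertex of $A$ that is not $\lambda$-optimal loses at least $2^{-\mathrm{poly}(s)}$ in welfare. So $a$ is within distance $2^{\mathrm{poly}(s)}\varepsilon$ of the $\lambda$-optimal face. Choose $\varepsilon$, with polynomially many bits, to make this distance less than $1/4000$. The nearest point of the face is found by linear programming. It is weakly efficient and has envy below $1/500$. □

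## 9. Conclusion

Permutation invariance is enough for the existence of a fair and weakly efficient allocation, but it leaves a PPAD-hard search problem even with three agents. In regular economies with a fixed number of agents, replication makes the cost of the search polynomial in $\kappa$ and in the number of digits of precision.

Two questions remain open. I do not know whether $\kappa$ can be replaced by $\log\kappa$ for five or more agents. I also do not know whether regularity can be dropped. Without it, Algorithm 1 returns an extended allocation that is efficient and $\varepsilon$-envy-free, but its transfers may be large.

## A. Appendix A

### A.1 A parabola that records its digits

Let $N_l=2^l-1$. The reflected Gray code $\gamma_l:\{0,\dots,N_l\}\to\{0,1\}^l$ is the bijection defined recursively by

$$\gamma_l(x)=(\gamma_{l-1}(x),0),\qquad\gamma_l(N_l-x)=(\gamma_{l-1}(x),1)\qquad(0\le x\le N_{l-1}).$$

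Consecutive codewords differ in one bit. Extend $\gamma_l$ linearly between integers, so that $\gamma_l(x)$ has at most one fractional coordinate.

Let $R_0=\{(0,0)\}$. Let $R_l$ consist of the points $(x+z,\ y+N_lz,\ (\beta,b))$ such that $(x,y,\beta)\in R_{l-1}$, $0\le b\le1$, and

$$b\le z\le N_lb,\qquad1-b\le N_l-2x-z\le N_l(1-b).$$

This is an extended formulation with $O(l)$ inequalities.

**Lemma A.1.** *The points of $R_l$ with integral $\beta$ are exactly the points $(x,x^2,\gamma_l(x))$ with $x\in\{0,\dots,N_l\}$. Every $(x,y,\beta)\in R_l$ satisfies $0\le x\le N_l$ and $y\ge\psi(x)$. If $y=\psi(x)$, then $\beta=\gamma_l(x)$.*

*Proof.* The proof is by induction on $l$. Take $(x,y,\beta)\in R_{l-1}$, so that $1\le N_l-2x\le N_l$. The choice $b=0$ forces $z=0$, and the choice $b=1$ forces $z=N_l-2x$. Both are feasible. Since $x^2+N_l(N_l-2x)=(N_l-x)^2$, the first claim follows.

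In general, $0\le z\le N_l-2x$. The new pair $(x+z,y+N_lz)$ thus lies on the segment from $(x,y)$ to $(N_l-x,\ y+N_l(N_l-2x))$. Moreover, $\psi(N_l-x)=\psi(x)+N_l(N_l-2x)$. Convexity of $\psi$ gives the second claim.

Equality requires $y=\psi(x)$, and hence $\beta=\gamma_{l-1}(x)$. It also requires one of the following cases.

- $z=0$. Then $b=0$.
- $z=N_l-2x$. Then $b=1$.
- $\psi$ is affine on $[x,N_l-x]$. Then $x=N_{l-1}$ and $N_l-2x=1$, so the constraints give $b=z$.

In each case, $(\beta,b)=\gamma_l(x+z)$. □

### A.2 Proof of Lemma 8.2

Choose the least $l$ with $N_l\ge S$. Rewrite the coloring circuit with NOT and AND gates so that it maps three Gray codes to the color indicator $\chi$. Give every wire a variable in $[0,1]$. Impose $z=1-x$ at each NOT gate, and $x+x'-1\le z\le\min(x,x')$ at each AND gate. Integral inputs force the correct value on every wire.

Let $B_0$ be the polytope defined by these gate constraints, with inputs $\beta^1,\beta^2,\beta^3$, together with

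$$(p_k,y_k,\beta^k)\in R_l\ \ (k=1,2,3),\qquad\sum_kp_k=S,\qquad h=\sum_ky_k\le S^2,\qquad\sum_k\chi_k=1.$$

By Lemma A.1, its points with all input bits integral correspond exactly to the exact points.

Let $I$ be a choice of one bit position in each of $\beta^1,\beta^2,\beta^3$. Let $B_I$ be the convex hull of the eight faces of $B_0$ on which those three bits are integral. There are $l^3$ choices, and each $B_I$ has an extended formulation of polynomial size [Balas, 1998]. Define $B$ as the projection of $\bigcap_IB_I$ onto $(p,h,\chi)$. Properties 1 and 2 follow directly.

For property 3, take a point of the intersection with $h=\sum_k\psi(p_k)$. Then $y_k=\psi(p_k)$ for each $k$, so $\beta^k=\gamma_l(p_k)$. All fractional input bits therefore belong to some choice $I$.

Since the point lies in $B_I$, it is a convex combination of points of $B_0$ that are integral on $I$. Every other input bit equals 0 or 1 in the combination, so it has the same value in each component. The components are therefore exact points. The $k$th coordinate of each is $\lfloor p_k\rfloor$ or $\lceil p_k\rceil$. Grid points with these coordinates and sum $S$ are vertices of one unit triangle. □
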